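\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amsfonts,amssymb,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\Rc}{R_\text{CDF}}
\newcommand{\Rs}{R_\text{CS}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cC}{\mathcal{C}}

\begin{document}

\title{Relay Networks with Independent Noises:\\ How Hard Is It to Beat Full Decoding?}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We compare complete-decode-forward with the capacity of memoryless networks that have one source, one destination, a fixed number $N$ of full-duplex or fixed-schedule half-duplex relays, and independent receiver noises. An elementary argument shows that it achieves at least $1/(N+1)$ of the capacity. We prove, for every $N\ge1$, that no polynomial-time algorithm approximates the capacity within a factor smaller than $N+1$ in either of two settings: (i) vector AWGN channels with a prescribed finite signal set and noiseless relay-destination links, unless $\mathrm{NP}\subseteq\mathrm{BPP}$, and (ii) discrete networks given by their transition tables, unless the randomized exponential time hypothesis fails. With one relay, the threshold is therefore exactly 2. The proof rests on a converse that applies to all codes. With no complexity assumption, this converse also shows that the cut-set bound can exceed the capacity by a factor arbitrarily close to $N+1$, and it gives the high-energy capacity of two classes of networks with orthogonal signaling.
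\end{abstract}

\section{Introduction}

The simplest way to use a relay is to let it decode the whole message and then help to deliver it. This is {\it complete-decode-forward (CDF)} \cite{ceg,xk,kgg}. A relay can instead decode a part of the message, as in {\it partial-decode-forward (PDF)}, or describe what it has heard without decoding, as in compress-forward \cite{ceg,ek}. These schemes are harder to design, and one would like to know what the extra effort buys. Ong, Johnson, and Kellett \cite{ojk} showed that PDF gains at most 12.5\% over CDF on the half-duplex additive white Gaussian noise (AWGN) single-relay channel when the relay hears the source better than the destination does. They asked whether the added complexity pays off with more relays. In this paper we ask the question for all tractable methods at once: can any efficiently computable rate guarantee a larger fraction of the capacity than CDF does?

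Known multiplicative guarantees are measured against the cut-set bound. For power-constrained Gaussian networks, they include a factor of 2 with one relay \cite{emz,ek}, a factor quadratic in the maximum degree in general \cite{adt}, and a polylogarithmic factor for diamond networks \cite{nd}. The cut-set bound is known not to be tight \cite{ary,wbo,lo,egn,gll}, so better bounds or better schemes might be expected to give a smaller factor.

Several obstacles to computing capacities are also known. Wydaeghe \cite{wyd} showed that the capacity of a Gaussian network with many relays can be uncomputable, and found the order of the best computable additive approximation. The same paper reports a result of Peng that excludes approximation within one bit for the discrete relay channel. Computing the capacity region of a multiple-access channel to inverse-polynomial precision is NP-hard \cite{lals}, and hardness of approximation has been studied for one-shot coding \cite{bf,ff}. None of these results identifies the best multiplicative factor for a given number of relays.

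\subsection{Main Results}

Let $C$, $\Rc$, and $\Rs$ denote the capacity, the CDF rate (with direct transmission as a special case), and the cut-set bound. A network is {\it primitive} if the relays hear only the source and reach the destination over separate noiseless links of finite rate. Section~\ref{sec:back} gives the precise definitions.

\begin{theorem}\label{thm:main}
Fix $N\ge1$, and let the relays be full-duplex, or half-duplex with a fixed schedule. Every $N$-relay network with independent noises satisfies
\begin{equation}\label{eq:main}
\Rc\le C\le \Rs\le (N+1)\Rc .
\end{equation}
On each of the following classes of such networks, $C$ can be approximated in randomized polynomial time within any factor larger than $N+1$. It cannot be so approximated within any fixed factor smaller than $N+1$
\begin{enumerate}
\item[(a)] on primitive vector AWGN networks with a listed finite signal set, unless $\mathrm{NP}\subseteq\mathrm{BPP}$;
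\item[(b)] on discrete networks given by their transition tables (even primitive ones), unless the randomized exponential time hypothesis fails.
\end{enumerate}
\end{theorem}

The inequalities \eqref{eq:main} are elementary, and our contribution is the matching impossibility. It means that, on these classes and under these assumptions, no efficiently computable achievable rate has a better worst-case guarantee than CDF. Likewise, no efficiently computable upper bound has a better guarantee than the cut-set bound. This holds already for the three-node relay channel. For the cut-set bound itself, no assumption is needed:

\begin{theorem}\label{thm:cut}
For every $N\ge1$ and either duplexing mode, the supremum of $\Rs/C$ over $N$-relay networks with independent noises equals $N+1$. It is approached by primitive AWGN networks with equal gains and orthogonal source signals.
\end{theorem}

We further show, in Theorem~\ref{thm:orth}, that PDF asymptotically achieves the capacity of primitive AWGN networks with high-energy orthogonal signaling, when the relays hear the source better than the destination does. This holds for one half-duplex relay, where the 12.5\% bound of \cite{ojk} then applies to all codes. It also holds for any number of full-duplex relays, where the gain over CDF is asymptotically at most a factor of 2.

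The idea behind Theorem~\ref{thm:main} is as follows. If a large subset of the source's signals occupies few coordinates, then each relay can describe those coordinates, and the destination collects $N+1$ useful observations. If no such subset exists, we prove that the relays are almost useless, whatever code is used. Deciding which of the two cases holds is hard.

\section{Background}\label{sec:back}

\subsection{Channel Model}

The source is node $0$, the relays are nodes $1,\dots,N$, and the destination is node $N+1$. Node $i\le N$ sends $X_i$ from a finite alphabet, and node $j\ge1$ receives $Y_j$. The network is memoryless, and it has {\it independent noises} if
\begin{equation}\label{eq:ind}
p(y_1,\dots,y_{N+1}|x_0,\dots,x_N)=\prod_{j=1}^{N+1}p(y_j|x_0,\dots,x_N).
\end{equation}

In a primitive network we write $X\in\cX$ for the source input. Relay $j$ observes the output $Y_j$ of a channel $p(y_j|x)$, and has a noiseless link of rate $C_j$ (a whole number of bits) to the destination. The destination also observes the source through a channel $p(y_0|x)$, whose output we call $Y_0$. The network is a {\it primitive vector AWGN network} if $\cX$ is a finite set of real vectors and $Y_j=H_jX+Z_j$ for $0\le j\le N$. Here the $H_j$ are fixed gain matrices, and the $Z_j$ are independent standard Gaussian vectors.

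\subsection{Rate Definition and Half-Duplex Constraint}

A code of length $n$ and rate $R$ carries a uniform message with $\lceil\exp(nR)\rceil$ values. Each relay's input is a function of its past outputs. The capacity $C$ is the supremum of the rates at which the error probability can be made to vanish. All logarithms are natural.

A half-duplex relay sends an idle symbol while it listens, and receives nothing while it transmits. As in \cite{ojk}, the schedule is fixed in advance. We write $Q$ for the vector of listen/transmit modes, which is constant in the full-duplex case. In a primitive network, every half-duplex code is also a full-duplex code.

\subsection{Achievable Rates}

For a set of nodes $S$ that contains $0$ but not $N+1$, let $S^c$ be its complement. The cut-set bound \cite{ek} is
\begin{equation}
C\le\Rs=\max_{p}\min_S I(X_S;Y_{S^c}|X_{S^c},Q),
\end{equation}
where $p$ ranges over the admissible joint laws of $Q$ and the inputs.

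A {\it route} is a sequence of distinct receivers $j_1,\dots,j_l$ with $j_l=N+1$. Let $S_i=\{0,j_1,\dots,j_{i-1}\}$. In CDF, every node on the route decodes the whole message, and rates up to
\begin{equation}\label{eq:cdf}
\Rc=\max_p\max_{\text{routes}}\min_{i\le l} I(X_{S_i};Y_{j_i}|X_{S_i^c},Q)
\end{equation}
are achievable \cite{xk,kgg}. The schedule and the inputs of the relays off the route act as a time-sharing sequence known to all nodes.

\subsection{Approximating the Capacity}

An algorithm {\it approximates $C$ within a factor $\rho$} if, on every network with $C\ge1$, it returns with probability at least $2/3$ a number $\hat C$ with $\hat C\le C\le\rho\hat C$. The condition $C\ge 1$ only serves to avoid questions of numerical precision. A discrete network is given by its table of rational transition probabilities. An AWGN network is given by its rational signals, gain matrices, and link rates in bits.

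The randomized exponential time hypothesis implies, by the sparsification lemma \cite{ipz}, that no bounded-error algorithm decides 3SAT formulas with $\nu$ clauses in time $2^{o(\nu)}$.

A {\it projection game} is a bipartite multigraph with $m$ edges, a set $\Sigma$ of left labels, and, for each edge $e$, a possibly partial map $\pi_e$ from left labels to right labels. A labeling of the vertices satisfies $e$ if $\pi_e$ maps the label of its left end to the label of its right end. The {\it value} of the game is the largest fraction of edges that a labeling satisfies. We use the main theorem of Moshkovitz and Raz.

\begin{lemma}[\cite{mr}]\label{lem:mr}
Let $0<\eta\le1/2$, where $\eta$ may depend on $\nu$. A 3SAT formula with $\nu$ clauses can be converted to a projection game with
\[
m\le\nu^{1+o(1)}\eta^{-O(1)},\qquad \log|\Sigma|\le\eta^{-O(1)},
\]
in time polynomial in $\nu$, $m$, and $|\Sigma|$. The game has value $1$ if the formula is satisfiable, and value at most $\eta$ otherwise.
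\end{lemma}

By repeating all edges equally often, we may assume that $m\ge\nu$.

\section{CDF vs.\ the Capacity}

\subsection{An Upper Bound on the Ratio}

We first prove \eqref{eq:main}. Fix a law $p$ that attains $\Rs$. By \eqref{eq:ind}, every $S$ satisfies
\[
\Rs\le I(X_S;Y_{S^c}|X_{S^c},Q)\le\sum_{j\in S^c}I(X_S;Y_j|X_{S^c},Q).
\]
Some term of the sum is therefore at least $\Rs/(N+1)$. Start from $S=\{0\}$, add a node $j$ with such a term, and repeat until the destination is added. This gives a route on which every term of \eqref{eq:cdf} is at least $\Rs/(N+1)$.

Each term of \eqref{eq:cdf} is concave in $p$, and the number of routes depends only on $N$. So, for a discrete network, convex programming gives $\Rc$ to any fixed additive accuracy in polynomial time.

For a primitive AWGN network, routes with at most one relay suffice. Let $c_j$ be the capacity of $p(y_j|x)$. Direct transmission achieves $c_0$. Relay $j$ alone achieves $\min\{c_j,C_j\}$ in full-duplex and $\max_\alpha\min\{\alpha c_j,(1-\alpha)C_j\}$ in half-duplex. Cutting each relay's path at its weaker hop shows that $\Rs$ is at most the sum of these $N+1$ rates. Each $c_j$ is the maximum of a concave function whose gradient is, up to a constant, an expected log-likelihood ratio. Stochastic gradient ascent finds it to any fixed additive accuracy in polynomial time. This proves the positive part of Theorem~\ref{thm:main}.

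\subsection{When the Relays Cannot Help}

Let $\Omega$ be a finite set of coordinates, and give each input $x$ a {\it footprint} $F(x)\subseteq\Omega$ of size $s$. We use two kinds of {\it footprint channel}, each with a reference output law $\gamma$ and a rate parameter $L$.

{\it Gaussian:} $Y=\mathbf 1_{F(X)}+Z$, where $Z$ has the standard Gaussian law $\gamma$ on $\mathbb R^\Omega$. Here $L=s/2$.

{\it Finite, of order $k$:} Let $q$ be a power of two, and let $\mathbb K$ be the smallest extension of $\mathbb F_q$ with $|\mathbb K|\ge|\Omega|q^{2k}$. Identify $\Omega$ with $\{0,\dots,|\Omega|-1\}$. The channel draws $(A,B)$ uniformly from $\mathbb K^2$, sets $G_\omega=\mathrm{Tr}_{\mathbb K/\mathbb F_q}(AB^\omega)$, and outputs
\[
Y=\Big(A,\,B,\,\sum_{\omega\in F(X)}G_\omega\Big).
\]
Here $\gamma$ is uniform and $L=\log q$. The sequence $(G_\omega)$ is a form of the small-bias generator of \cite{aghp}.

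In both cases $D(P_{Y|X=x}\|\gamma)=L$ for all $x$, so the channel has capacity at most $L$.

Fix $0\le\epsilon<1$. An input $x$ is {\it fresh} for $T\subseteq\Omega$ if $|F(x)\cap T|\le\epsilon s$. A coloring $c$ of the inputs is {\it $(K,t)$-spread}, where $t\ge1$, if for every $T$ with $|T|\le K$ the inputs that are not fresh for $T$ have at most $t$ colors among them. Define
\[
\sigma\triangleq\begin{cases}\sqrt s+2\sqrt\epsilon\,s&\text{(Gaussian)},\\ \log2&\text{(finite)}.\end{cases}
\]

The next lemma is the key step. It says that $Y$ is nearly as informative as any channel of capacity $L$ that sees only the color. This remains true after conditioning on a variable that carries much more than $L$ nats about the noise in $Y$.

\begin{lemma}\label{lem:one}
Let $k\ge1$ be an integer, and let $X\to Y$ be a footprint channel (of order $k$, if finite) with a $(ks,t)$-spread coloring $c$. Let $Y'$ be the output of any channel of capacity at most $L$ whose input is $c(X)$. For every input law and every $V$ such that $(V,Y)-X-Y'$ is a Markov chain,
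\begin{multline}\label{eq:one}
I(X;Y'|V)-I(X;Y|V)\\ \le\log(2t)+\sigma+\frac{L+I(V;Y|X)}{k}.
\end{multline}
\end{lemma}

The proof uses conditionally independent copies, as in \cite{zy}, and conditions on them one at a time, as in \cite{rt}.

\begin{IEEEproof}[Proof of Lemma~\ref{lem:one}]
Given $(V,Y)$, draw $\xi_1,\dots,\xi_k$ independently from $P_{X|V,Y}$. Let $Y'_i$ be the output of the second channel on input $c(\xi_i)$, with new noise. Each $(V,Y,\xi_i,Y'_i)$ has the law of $(V,Y,X,Y')$. Put $U_i=(V,\xi^{i-1})$. Since $\xi_i$ and $\xi^{i-1}$ are independent given $(V,Y)$,
\begin{align*}
I(X;Y|V)&=I(\xi_i;\xi^{i-1}|V)+I(\xi_i;Y|U_i),\\
I(X;Y'|V)&\le I(\xi_i;\xi^{i-1}|V)+I(\xi_i;Y'_i|U_i).
\end{align*}
Subtracting and summing over $i$, we find that $k$ times the left-hand side of \eqref{eq:one} is at most
\begin{equation}\label{eq:sum}
\sum_{i=1}^kI(\xi_i;Y'_i|U_i)-I(\xi^k;Y|V).
\end{equation}

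Let $T_i=F(\xi_1)\cup\dots\cup F(\xi_{i-1})$. Let $\phi_i$ be the indicator that $\xi_i$ is fresh for $T_i$, and let $\Phi=\sum_i\phi_i$. Given $U_i$ and $\phi_i=0$, the color $c(\xi_i)$ takes at most $t$ values. Given $U_i$ and $\phi_i=1$, the channel to $Y_i'$ carries at most $L$. Revealing $\phi_i$ costs at most $\log 2$, so
\begin{equation}\label{eq:up}
\sum_iI(\xi_i;Y'_i|U_i)\le k\log(2t)+L\,\mathbb E\Phi .
\end{equation}

For the other term of \eqref{eq:sum}, convexity gives
\[
\mathbb ED(P_{Y|V}\|\gamma)\le\mathbb ED(P_{Y|V,X}\|\gamma)=L+I(V;Y|X).
\]
Hence
\begin{equation}\label{eq:low}
I(\xi^k;Y|V)\ge\mathbb ED(P_{Y|V,\xi^k}\|\gamma)-L-I(V;Y|X).
\end{equation}
By \eqref{eq:sum}--\eqref{eq:low}, it remains to show that
\begin{equation}\label{eq:div}
\mathbb ED(P_{Y|V,\xi^k}\|\gamma)\ge L\,\mathbb E\Phi-k\sigma .
\end{equation}

{\it Gaussian case.} The vectors $\theta_i=\phi_i\mathbf 1_{F(\xi_i)\setminus T_i}$ are functions of $\xi^k$ and have disjoint supports. For any fixed $\theta$, the variational formula for divergence gives $D(P\|\gamma)\ge\mathbb E_P\langle Y,\theta\rangle-\|\theta\|^2/2$. Take $\theta=\sum_i\theta_i$, and write $Y=\mathbf 1_{F(\xi_i)}+Z^{(i)}$ in the $i$-th term. The left-hand side of \eqref{eq:div} is then at least
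\[
\sum_i\mathbb E\Big[\tfrac12\|\theta_i\|^2+\langle Z^{(i)},\theta_i\rangle\Big].
\]
By freshness, $\frac12\|\theta_i\|^2\ge\phi_iL-\epsilon s/2$. By freshness and the Cauchy--Schwarz inequality,
\[
|\langle Z^{(i)},\theta_i\rangle|\le\Big|\sum_{\omega\in F(\xi_i)}Z^{(i)}_\omega\Big|+\Big(\epsilon s\sum_{\omega\in F(\xi_i)}(Z^{(i)}_\omega)^2\Big)^{1/2}.
\]
The vector $Z^{(i)}$ is standard Gaussian and independent of $\xi_i$, because $(\xi_i,Y)$ has the law of $(X,Y)$. So the last expression has mean at most $\sqrt s+\sqrt\epsilon\,s$, and \eqref{eq:div} follows.

{\it Finite case.} Fix $\xi^k$, and let $p_i(z)=\sum_{\omega\in F(\xi_i)}z^\omega$. The output $Y$ lies in the set of triples $(a,b,y)$ with $\mathrm{Tr}(a\,p_i(b))=y$ for all $i$. We bound the $\gamma$-measure of this set.

The $\Phi$ polynomials with $\phi_i=1$ are linearly independent over $\mathbb F_q$, since each contains a monomial absent from the earlier ones. Each nonzero linear combination of them has fewer than $|\Omega|$ roots. Thus, for a uniform $b$, their values at $b$ are linearly independent over $\mathbb F_q$, except with probability at most $q^\Phi|\Omega|/|\mathbb K|\le q^{-k}$. When the values are independent, a uniform $a$ makes the $\Phi$ traces independent and uniform. The set therefore has measure at most $q^{-\Phi}+q^{-k}\le2q^{-\Phi}$. Any law supported on it has divergence at least $\Phi L-\log2$ from $\gamma$, which gives \eqref{eq:div}.
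\end{IEEEproof}

We now pass to blocks. The auxiliary variables below follow the converse of El Gamal, Gohari, and Nair \cite{egn}.

\begin{lemma}\label{lem:block}
Use the two channels of Lemma~\ref{lem:one} $n$ times, with independent noises, on an arbitrarily distributed $X^n$. For every finite-valued function $J$ of $Y^n$,
\begin{multline}\label{eq:block}
I(X^n;Y'^n,J)\le I(X^n;Y^n)\\+n\big[\log(2t)+\sigma\big]+\frac{nL+H(J)}{k}.
\end{multline}
\end{lemma}

\begin{IEEEproof}[Proof of Lemma~\ref{lem:block}]
In this proof, subscripts denote time. Let
\[
V_i=(J,Y^{i-1},Y'^n_{i+1}),\qquad a_i=I(X^n;J,Y^i,Y'^n_{i+1}).
\]
Then $a_0=I(X^n;Y'^n,J)$ and $a_n=I(X^n;Y^n)$. As $Y'_i$ depends on the other variables only through $X_i$,
\begin{align*}
a_{i-1}-a_i&=I(X^n;Y'_i|V_i)-I(X^n;Y_i|V_i)\\
&\le I(X_i;Y'_i|V_i)-I(X_i;Y_i|V_i).
\end{align*}
Given $X_i$, the output $Y_i$ is independent of $(X^n,Y'^n,Y^{i-1})$. Hence
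\[
\sum_iI(V_i;Y_i|X_i)\le\sum_iI(J;Y_i|X^n,Y'^n,Y^{i-1})\le H(J).
\]
Applying Lemma~\ref{lem:one} at each $i$ and summing gives \eqref{eq:block}.
\end{IEEEproof}

To treat $N$ relays, we let the inputs of each channel serve as the colors for the next.

\begin{lemma}\label{lem:chain}
Consider a primitive network with source alphabet $\cX_N$ and maps $\cX_N\to\cX_{N-1}\to\dots\to\cX_0$. Suppose that each $Y_j$ is the output of a footprint channel driven by the image of $X$ in $\cX_j$, with footprint size $s_j$, order $k_j$ (if finite), and a common $L$. Suppose also that each map $\cX_j\to\cX_{j-1}$ is a $(k_js_j,t_j)$-spread coloring for channel $j$. Then, in either duplexing mode,
\begin{equation}\label{eq:chain}
C\le L+\sum_{j=1}^N\Delta_j,\quad \Delta_j\triangleq\log(2t_j)+\sigma_j+\frac{L+C_j}{k_j}.
\end{equation}
\end{lemma}

\begin{IEEEproof}[Proof of Lemma~\ref{lem:chain}]
Let $J_j$ be everything that relay $j$ sends. It is a function of $Y_j^n$ with at most $\exp(nC_j)$ values. Given $X^n$, the tuple $(J_{j+1},\dots,J_N)$ is independent of $(Y_{j-1}^n,Y_j^n)$. Conditioning on it therefore changes only the law of $X^n$. Both outputs depend on $X$ only through its image in $\cX_j$, and $Y_{j-1}$ depends only on the color of that image. Lemma~\ref{lem:block}, applied conditionally, gives
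\begin{multline*}
I(X^n;Y_{j-1}^n,J_j,\dots,J_N)\\ \le I(X^n;Y_j^n,J_{j+1},\dots,J_N)+n\Delta_j .
\end{multline*}
Chaining these bounds for $j=1,\dots,N$ leads from the destination's information $I(X^n;Y_0^n,J_1,\dots,J_N)$ to $I(X^n;Y_N^n)\le nL$. Fano's inequality completes the proof.
\end{IEEEproof}

\subsection{When All the Relays Help}

Suppose that the source uses only inputs whose footprints lie in a set $\Omega^*\subseteq\Omega$, and let $\epsilon>0$. The {\it summary} of a Gaussian output consists of its coordinates in $\Omega^*$, each rounded to the nearest multiple of $\epsilon$. The summary of a finite output consists of $(G_\omega)_{\omega\in\Omega^*}$ and the received sum. Its entropy is at most $\kappa|\Omega^*|$. Here $\kappa=2L$ in the finite case. In the Gaussian case $\kappa\ge1$ depends only on $\epsilon$, because each coordinate has second moment at most 2.

\begin{lemma}\label{lem:dec}
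Fix $l\ge1$ and $0<\epsilon\le1/12$. Let $X$ be uniform on at least $\exp(lL)$ inputs, and be observed through $l$ independent footprint channels of one kind with parameter $L$. Suppose that, in each channel, any two of these inputs share at most a fraction $\epsilon$ of their footprints. Then, as $L\to\infty$, the mutual information between $X$ and the $l$ summaries is at least $(1-6\epsilon-o(1))\,lL$.
\end{lemma}

\begin{IEEEproof}[Proof of Lemma~\ref{lem:dec}]
Let $\Lambda=lL$. By concavity, it suffices to prove the bound for $X$ uniform on an arbitrary subset of a convenient size.

In the finite case, take $q^l$ inputs. Two distinct footprints give distinct polynomials, so their sums agree with probability at most $1/q+|\Omega|/|\mathbb K|\le2/q$. On average, at most $1+2^l$ inputs agree with all $l$ summaries. The information is thus at least $\Lambda-\log(1+2^l)$.

In the Gaussian case, take $\lceil\exp((1-6\epsilon)\Lambda)\rceil$ inputs. Score each input by summing the rounded outputs over its $l$ footprints, and accept it if the score exceeds $(2-2\epsilon)\Lambda$. Rounding changes a score by at most $\epsilon\Lambda$. An unrounded score is Gaussian with variance $2\Lambda$. Its mean is $2\Lambda$ for the true input and at most $2\epsilon\Lambda$ for any other. So the true input is rejected with probability at most $\exp(-\epsilon^2\Lambda/4)$, and a wrong one is accepted with probability at most
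\[
\exp\big(-(2-5\epsilon)^2\Lambda/4\big)\le\exp\big(-(1-5\epsilon)\Lambda\big).
\]
The union bound and Fano's inequality give the claim.
\end{IEEEproof}

If the footprints are disjoint, then $\epsilon$ is arbitrary, and the full outputs give information $lL-o(L)$.

\subsection{Signal Sets from Projection Games}

We now construct footprints that fit in a small $\Omega^*$ if a game has value 1, and are spread if it has a small value. The tests below are of the multi-prover type used by Feige \cite{fei}. Drawing a random batch of tests for each color follows the amplification idea of Zuckerman \cite{zuc}.

Take a projection game, a color set $\cC$ with $|\cC|\ge2$, and positive integers $d\ge24$, $g$, and $h\le m$. Put $\epsilon=2/d$ and $s=gd$. Split the edges into $r=\lceil m/h\rceil\le2m/h$ {\it blocks} of at most $h$ edges. A {\it labeling} $a$ of a block gives each of its edges $f$ a value $a(f)\in\Sigma$, meant as the label of the left end of $f$. There are $s$ {\it slots}, arranged in $g$ groups of $d$. Let $\Omega$ be the set of all triples (slot, block, labeling of that block).

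A {\it test} for a group is drawn in three steps.
\begin{enumerate}
\item Choose a right vertex with probability proportional to its degree.
\item For each slot $i$ of the group, independently choose a uniform edge $e_i$ at that vertex.
\item For each $i$, independently choose a uniform edge $f_i$ at the left end of $e_i$. Let $b_i$ be the block of $f_i$.
\end{enumerate}
Each $f_i$ is uniform over all edges, so $b_i$ equals a given block with probability at most $h/m$. Labelings $a_i$ of the blocks $b_i$ {\it pass} the test if the $d$ values $\pi_{e_i}(a_i(f_i))$ are defined and equal.

Draw an independent test for every color and every group. An input $x\in\cX$ consists of a color together with labelings $a_1,\dots,a_s$ that pass all $g$ tests of that color. Its footprint is $F(x)=\{(i,b_i,a_i):1\le i\le s\}$. Note that
\begin{equation}\label{eq:size}
|\cX|\le|\cC|\,|\Sigma|^{hs},\qquad|\Omega|\le sr|\Sigma|^h .
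\end{equation}

\begin{lemma}\label{lem:game}
Let $\lambda\ge1$ and $\delta>0$ satisfy
\begin{equation}\label{eq:cond}
(3d\delta)^{g/d}\le|\cC|^{-3},\qquad dh/m\le\delta ,
\end{equation}
and define
\begin{gather*}
\eta=\frac{\delta^3}{4\lambda^2d^4},\qquad K=\frac{\lambda sm}{h},\\
t=\big\lceil K\log(|\Omega|+1)+\log|\cC|\big\rceil .
\end{gather*}
\begin{enumerate}
\item[(a)] If the game has value $1$, then there are inputs, one of each color, whose footprints all lie in one set $\Omega^*$ of size $sr$. With probability at least $1-1/|\cC|$, any two of them share at most $\epsilon s$ coordinates.
\item[(b)] If the game has value at most $\eta$, then the coloring is $(K,t)$-spread with probability at least $1-1/|\cC|$.
\end{enumerate}
\end{lemma}

\begin{IEEEproof}[Proof of Lemma~\ref{lem:game}]
We use the following Chernoff bound twice. If $g$ independent events have probabilities that sum to at most $\delta g$, then the probability that at least $g/d$ of them occur is at most $(3d\delta)^{g/d}\le|\cC|^{-3}$.

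(a) Take a vertex labeling that satisfies every edge, and give each edge the label of its left end. This fixes one labeling of each block, and these labelings pass every test. They occupy $sr$ coordinates. In a given group, two distinct colors use the same block in some slot with probability at most $dh/m\le\delta$. Except with probability $|\cC|^{-3}$, this happens in fewer than $g/d$ groups, and the two footprints then share fewer than $g\le\epsilon s$ coordinates. A union bound over pairs of colors gives (a).

(b) Fix $T\subseteq\Omega$ with $|T|\le K$, and fix a color. Define the lists $T(i,b)=\{a:(i,b,a)\in T\}$. Two distinct slots $i,i'$ of a group {\it agree} if
\[
\pi_{e_i}(a(f_i))=\pi_{e_{i'}}(a'(f_{i'}))
\]
for some $a\in T(i,b_i)$ and $a'\in T(i',b_{i'})$. A group is {\it bad} if two of its slots agree.

Call a list {\it long} if it has more than $\ell=2\lambda d/\delta$ elements. There are at most $K/\ell$ long lists. So the expected number of slots $i$ for which $T(i,b_i)$ is long is at most $Kh/(\ell m)=\delta g/2$.

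Next, two given slots $i,i'$ of a group agree, with neither list long, with probability at most $\ell^2\eta$. To see this, label the vertices independently at random, as follows.
\begin{itemize}
\item A left vertex picks a uniform incident edge $f$, and a uniform $a$ from the list of slot $i$ and the block of $f$. It takes the label $a(f)$.
\item A right vertex picks a uniform incident edge $e'$, a uniform edge $f'$ at the left end of $e'$, and a uniform $a'$ from the list of slot $i'$ and the block of $f'$. It takes the label $\pi_{e'}(a'(f'))$.
\end{itemize}
Any label left undefined is chosen arbitrarily. For a uniform edge $e$, the tuple $(e,f,e',f')$ formed from the choices of its two ends has the law of $(e_i,f_i,e_{i'},f_{i'})$. On the event in question, $e$ is satisfied with conditional probability at least $\ell^{-2}$. Since the value is at most $\eta$, the event has probability at most $\ell^2\eta$.

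The expected number of bad groups is therefore at most $\delta g/2+gd^2\ell^2\eta/2=\delta g$. Call the color {\it exceptional} if it has at least $g/d$ bad groups. This has probability at most $|\cC|^{-3}$.

An input has at most one coordinate of $T$ in each group that is not bad, because its labelings pass the test. An input whose color is not exceptional thus has at most $g+d(g/d)=\epsilon s$ coordinates in $T$, and is fresh for $T$. The colors have independent tests, so at least $t$ of them are exceptional with probability at most $(|\cC|\cdot|\cC|^{-3})^t\le\exp(-t)$. A union bound over the at most $(|\Omega|+1)^K$ sets $T$ gives (b).
\end{IEEEproof}

\subsection{Hardness of Improving on the Ratio}

We now prove parts (a) and (b) of Theorem~\ref{thm:main}. Given $\rho<N+1$, fix $d\ge24$ so large that $\epsilon=2/d$ satisfies
\begin{equation}\label{eq:rho}
\rho\,(1+7N\sqrt\epsilon)<(1-8\epsilon)(N+1).
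\end{equation}
Consider a 3SAT formula with $\nu$ clauses, where $\nu$ is large. We build a primitive network from Gaussian footprint channels for (a), and from finite ones for (b).

\subsubsection{The Network}

Let $\cX_0$ consist of $M=\lceil\exp((N+1)L)\rceil$ inputs with disjoint footprints. For $j=1,\dots,N$, obtain $\cX_j$ and its footprints from the construction above, with $\cC=\cX_{j-1}$ and parameters $g_j,h_j,\delta_j$ chosen below. At level $j$ we set
\begin{equation}\label{eq:lambda}
\lambda_j=\frac{6\kappa s_j}{\epsilon^2L},
\end{equation}
and we use the game that Lemma~\ref{lem:mr} gives for the resulting $\eta_j$. If some color has no input, then the formula is unsatisfiable by Lemma~\ref{lem:game}(a), and we stop. Otherwise all the maps $\cX_j\to\cX_{j-1}$ are onto. The direct link then has capacity $L-o(L)\ge1$ by Lemma~\ref{lem:dec}.

Choose the link rates and the orders so that
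\[
\frac{\kappa s_jr_j}{\epsilon}\le C_j\le\frac{2\kappa s_jr_j}{\epsilon},\qquad k_j=\Big\lceil\frac{L+C_j}{\epsilon L}\Big\rceil .
\]
For both kinds of channel $\kappa s_j\ge2L$, and so $k_j\le3\kappa s_jr_j/(\epsilon^2L)$. With $r_j\le2m_j/h_j$ and \eqref{eq:lambda}, this gives $k_js_j\le K_j$. We will choose the parameters so that \eqref{eq:cond} holds at every level, and so that
\begin{equation}\label{eq:t}
t_j\le\nu^2,\qquad\epsilon L\ge3\log\nu .
\end{equation}
The conclusions of Lemma~\ref{lem:game} then hold at all levels with probability at least $1-N/M$. Assume that they do.

Suppose that the formula is unsatisfiable. Then Lemma~\ref{lem:chain} applies. We have $\log(2t_j)\le\epsilon L$, $(L+C_j)/k_j\le\epsilon L$, and $\sigma_j\le(4\sqrt\epsilon+o(1))L$. Hence
\begin{equation}\label{eq:no}
C\le(1+7N\sqrt\epsilon)L .
\end{equation}

Suppose that the formula is satisfiable. Lift each element of $\cX_0$ to $\cX_1,\dots,\cX_N$ in turn, using the inputs of Lemma~\ref{lem:game}(a). This gives $M$ source inputs to which Lemma~\ref{lem:dec} applies with $l=N+1$. Use a random code that is uniform on these inputs. The relays listen for a fraction $1-\epsilon$ of the time. The summaries of relay $j$ are then i.i.d.\ with entropy at most $\kappa s_jr_j\le\epsilon C_j$, so it can send them losslessly in the remaining time. The destination decodes from its own output and the $N$ summaries. Therefore, in either duplexing mode,
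\begin{equation}\label{eq:yes}
C\ge(1-8\epsilon)(N+1)L .
\end{equation}

By \eqref{eq:rho}, an approximation of $C$ within $\rho$ separates \eqref{eq:no} from \eqref{eq:yes}, and so decides the formula with bounded error. It remains to choose the parameters and to bound the size of the network.

\subsubsection{AWGN Networks}

Take $h_j=1$ and $g_j=\lceil\Gamma\log\nu\rceil$ at every level, where the constant $\Gamma$ is large enough that $\epsilon L\ge3\log\nu$. All footprints, including those of $\cX_0$, have the same size $s=2L$. By \eqref{eq:lambda}, $\lambda_j=12\kappa/\epsilon^2$ is a constant.

We show by induction that $\log|\cX_j|\le\beta_js$ for constants $\beta_j$, starting from $\beta_0=N+1$. Choose $\delta_j=\exp(-3\beta_{j-1}d^2)/(3d)$. This gives the first condition of \eqref{eq:cond}, and the second holds because $m_j\ge\nu$. Now $\eta_j$ is a constant, so $|\Sigma_j|$ is bounded and $m_j=\nu^{1+o(1)}$. By \eqref{eq:size}, a constant $\beta_j$ exists. Moreover $t_j=\nu^{1+o(1)}$, so \eqref{eq:t} holds.

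The signal for $x\in\cX_N$ is the concatenation of the indicator vectors of its $N+1$ footprints, and $H_j$ selects part $j$. Since $s=O(\log\nu)$, the number of signals and their dimension are polynomial in $\nu$, and the network can be constructed in randomized polynomial time. This proves (a).

\subsubsection{Discrete Networks}

Here the outputs must be tabulated, so we use large blocks to make $k_jL$ sublinear in $\nu$. Let $q$ be the least power of two with $q\ge\nu^{3/\epsilon}$. At level $0$, use footprints of size one and order one. For $j\ge1$ and a small constant $\mu>0$, take
\[
\delta_j=\frac1{9d},\quad g_j=\big\lceil3d\log|\cX_{j-1}|\big\rceil,\quad h_j=\Big\lceil\frac{s_jm_j}{\nu^{1-\mu}}\Big\rceil .
\]
The first condition of \eqref{eq:cond} holds. Now $\lambda_j=12s_j/\epsilon^2$, so $1/\eta_j=O(s_j^2)$. Lemma~\ref{lem:mr} then gives an absolute constant $\beta\ge1$ such that, for large $\nu$,
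\begin{align*}
\log|\cX_j|&\le\log|\cX_{j-1}|+s_jh_j\log|\Sigma_j|\\
&\le\nu^{2\mu}\big(\log|\cX_{j-1}|\big)^{\beta}.
\end{align*}
Since $\log|\cX_0|=O(\log\nu)\le\nu^\mu$, induction bounds the last expression by $\nu^{(\beta+2)^j\mu}$. Choose $\mu=(\beta+2)^{-N}/4$. Then $\log|\cX_j|$, $s_j$, and $\log|\Omega_j|$ are all $O(\nu^{1/4})$.

It follows that $h_j/m_j\to0$, which gives $h_j\le m_j$ and the second condition of \eqref{eq:cond}. Also $K_j\le\lambda_j\nu^{1-\mu}=O(\nu^{5/4})$ and $t_j=O(\nu^{3/2})$, which gives \eqref{eq:t}.

Finally, $s_jr_j\le2\nu^{1-\mu}$. So $C_j$, $k_jL$, and the logarithms of all alphabet sizes are $O(\nu^{1-\mu}\log\nu)$. The whole transition table, including the noiseless links, can therefore be written down in time $2^{O(\nu^{1-\mu}\log\nu)}$. A polynomial-time approximation within $\rho$ would decide 3SAT in time $2^{o(\nu)}$. This proves (b), and completes the proof of Theorem~\ref{thm:main}. $\hfill\blacksquare$

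\subsection{A Note on the Gain over CDF}

In all the networks just constructed, $L-o(L)\le\Rc\le L$. The lower bound comes from direct transmission, and the upper bound from the first term of any route in \eqref{eq:cdf}. Thus, under the assumptions of Theorem~\ref{thm:main} and for any fixed $\zeta>0$, no efficient test can distinguish networks with $C\le(1+\zeta)\Rc$ from those with $C\ge(N+1-\zeta)\Rc$. Satisfiable formulas also show, unconditionally, that the supremum of $C/\Rc$ is $N+1$.

\section{Case Study: Orthogonal Signaling}

In this section the source of a primitive AWGN network has $M$ orthogonal signals, as in coherent frequency-shift keying. Receiver $j$ observes $Y_j=\sqrt{2L_j}\,\mathbf e_X+Z_j$, where $\mathbf e_1,\dots,\mathbf e_M$ is the standard basis of $\mathbb R^M$.

If $s=2L_j$ is an integer, this is equivalent to a Gaussian footprint channel with disjoint footprints. With $\epsilon=0$, the identity coloring is $(ks,ks)$-spread for every $k$. Suppose that $L_j\to\infty$ and that $C_j$ is at most polynomial in $L_j$. Taking $k=\lceil L_j+C_j\rceil$ then gives
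\begin{equation}\label{eq:orth}
\Delta_j\le\log(2ks)+\sqrt s+1=O\big(\sqrt{L_j}\big),
\end{equation}
uniformly in $M$.

\subsection{Equal Gains}

Let all $L_j$ equal an integer $L$, let $M=\lceil\exp((N+1)L)\rceil$, and let each $C_j$ be $L^2$ rounded up to a whole number of bits. By Lemma~\ref{lem:chain} and \eqref{eq:orth},
\[
C\le L+O(\sqrt L).
\]

To bound $\Rs$ from below, use independent uniform inputs. In the half-duplex case, let the relays transmit together for a fraction $(N+1)/L$ of the time. A cut with a relay on the source side has value at least $(N+1)L$, from that relay's link alone. The remaining cut, $S=\{0\}$, has value $(N+1)L-o(L)$ by Lemma~\ref{lem:dec}. Letting $L\to\infty$ and using \eqref{eq:main}, we have Theorem~\ref{thm:cut}. $\hfill\blacksquare$

\subsection{Unequal Gains}

Now let $L_0=uP$, $L_j=w_jP$, and $C_j=v_jP+O(1)$, where $0<u<w_1\le\dots\le w_N$ and $v_j>0$ are fixed. Let $M\ge\exp(w_NP)$, and let $P\to\infty$.

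\begin{theorem}\label{thm:orth}
In this model, PDF achieves $C-o(P)$ in each of the following cases.
\begin{enumerate}
\item[(a)] With one half-duplex relay, writing $w=w_1$ and $v=v_1$,
\begin{equation}\label{eq:hd}
\frac CP\to u+\frac{v(w-u)}{v+w-u},
\end{equation}
and $C\le(\frac98+o(1))\Rc$.
\item[(b)] With any fixed number of full-duplex relays,
\begin{equation}\label{eq:fd}
\frac CP\to u+\max\sum_{j=1}^Nz_j ,
\end{equation}
where the maximum is over $0\le z_j\le v_j$ with $\sum_jz_j/(w_j-u)\le1$. Moreover, $C\le(2+o(1))\Rc$.
\end{enumerate}
\end{theorem}

\begin{IEEEproof}[Proof of Theorem~\ref{thm:orth}]
Rounding each $2L_j$ down to an integer, we see from Lemma~\ref{lem:dec} that a uniform input gives $I(X;Y_j)=L_j-o(P)$. For the converses we round each $2L_j$ up. This cannot decrease $C$, and it changes $u$ and the $w_j$ by $o(1)$. All rates below are in units of $P$.

The PDF schemes use the following step. During a fraction $\alpha$ of the time, the source sends a part of the message that relay $j$ decodes. The relay then forwards a bin index of rate $z$, and the destination recovers that part at rates up to $\min\{\alpha w_j,\alpha u+z\}-o(1)$. Any time left over carries a separate part directly, at rate $u-o(1)$.

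(a) With listening fraction $\alpha$ and $z=(1-\alpha)v$, this achieves, up to $o(1)$,
\begin{equation}\label{eq:hd2}
\min\{\alpha w+(1-\alpha)u,\ u+(1-\alpha)v\}.
\end{equation}
For the converse, the second term is the cut at the destination. For the first term, apply Lemma~\ref{lem:block} and \eqref{eq:orth} to the $\alpha n$ listening slots, with $Y'=Y_0$. Those slots and the relay's message together give at most $\alpha w+o(1)$. The other slots give at most $(1-\alpha)u$. Maximizing \eqref{eq:hd2} over $\alpha$ gives \eqref{eq:hd}.

By \eqref{eq:cdf},
\[
\frac{\Rc}P\to\max_\alpha\min\{\alpha w,u+(1-\alpha)v\}=\frac{w(u+v)}{w+v}.
\]
With $y=u+v$, the ratio of \eqref{eq:hd} to this limit is
\[
1+\frac{u(w-u)(y-u)}{wy(y+w-2u)}.
\]
It is shown in \cite[Sec.~III-A]{ojk} that the last fraction is at most $1/8$ for all $w,y>u>0$. Equality holds at $w=y=2u$.

(b) Giving relay $j$ a fraction $z_j/(w_j-u)$ of the time achieves \eqref{eq:fd}.

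For the converse, fix a code. Let $Y_{(a)}$ be an additional observation of the source, with parameter $aP$ and independent noise. Define
\[
f_j(a)=\frac1{nP}I(X^n;Y_{(a)}^n,J_1,\dots,J_j).
\]
Each $f_j$ is nondecreasing and concave. Indeed, mutual information in Gaussian noise has a derivative in the SNR equal to half the minimum mean-square error \cite{gsv}, and this error is nonincreasing. So, for $a>u$, the slope
\[
\psi_j(a)=\frac{f_j(a)-f_j(u)}{a-u}
\]
is nonnegative and nonincreasing in $a$. Also $\psi_0\le1$, since $f_0(0)=0$ and $f_0(u)\le u$.

Put $z_j=f_j(u)-f_{j-1}(u)$, so that $0\le z_j\le v_j+o(1)$. Apply Lemma~\ref{lem:block} conditionally on $J_1,\dots,J_{j-1}$, with $Y=Y_j$ and $Y'=Y_{(w_j)}$. This gives $f_j(w_j)\le f_{j-1}(w_j)+o(1)$, uniformly over codes. With $w_0\triangleq w_1$, it follows that
\[
\psi_j(w_j)\le\psi_{j-1}(w_{j-1})-\frac{z_j}{w_j-u}+o(1).
\]
Summing over $j$ gives $\sum_jz_j/(w_j-u)\le1+o(1)$. The destination's information is $f_N(u)\le u+\sum_jz_j$, and Fano's inequality yields \eqref{eq:fd}.

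Finally, CDF through relays $j,\dots,N$, for the best $j$, achieves $u+G-o(1)$, where
\[
G=\max_j\min\Big\{w_j-u,\ \sum_{i\ge j}v_i\Big\}.
\]
In \eqref{eq:fd}, the relays with $w_j-u\le G$ contribute at most $G$, by the time constraint. The others have total link rate at most $G$, by the definition of $G$. Hence $C/P\le u+2G+o(1)$.
\end{IEEEproof}

Fawaz and M\'edard \cite{fm} achieved the decode-forward rate of the non-coherent wideband relay channel with peaky frequency-shift keying, and asked whether the gap to the cut-set bound can be closed. The results of this section show that it cannot in the coherent AWGN model when the source is confined to high-energy orthogonal signals. They do not address unrestricted wideband inputs.

\section{Remarks}

We have shown that, with independent noises, $N+1$ is the largest gain of any code over CDF and the largest ratio of the cut-set bound to the capacity. On the two classes of Theorem~\ref{thm:main}, and under the stated complexity assumptions, it is also the threshold for approximating the capacity in polynomial time. Independence of the noises is needed: the modulo-sum relay channels of \cite{ary} include examples with $\Rc=0<C$.

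These are worst-case results, and our AWGN examples use prescribed signal sets of growing dimension. They do not apply to scalar channels with only a power constraint, where better guarantees are known for some topologies \cite{nd}. Nor do they exclude a better guarantee from a scheme whose parameters take exponential time to optimize. In our satisfiable instances, the gain is achieved by a simple compress-forward scheme, and the difficulty lies entirely in finding the signals that the source should use.

Two questions remain. Is the discrete problem of Theorem~\ref{thm:main}(b) NP-hard? And, for fixed $N$, can any algorithm, however slow, guarantee a factor smaller than $N+1$?

\begin{thebibliography}{99}
\bibitem{ceg} T. M. Cover and A. El Gamal, ``Capacity theorems for the relay channel,'' {\it IEEE Trans. Inf. Theory}, vol. 25, 1979.
\bibitem{xk} L.-L. Xie and P. R. Kumar, ``An achievable rate for the multiple-level relay channel,'' {\it IEEE Trans. Inf. Theory}, vol. 51, 2005.
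\bibitem{kgg} G. Kramer, M. Gastpar, and P. Gupta, ``Cooperative strategies and capacity theorems for relay networks,'' {\it IEEE Trans. Inf. Theory}, vol. 51, 2005.
\bibitem{ek} A. El Gamal and Y.-H. Kim, {\it Network Information Theory}. Cambridge University Press, 2011.
\bibitem{ojk} L. Ong, S. J. Johnson, and C. M. Kellett, ``The half-duplex AWGN single-relay channel: Full decoding or partial decoding?'' arXiv:1111.2098.
\bibitem{emz} A. El Gamal, M. Mohseni, and S. Zahedi, ``Bounds on capacity and minimum energy-per-bit for AWGN relay channels,'' {\it IEEE Trans. Inf. Theory}, vol. 52, 2006.
\bibitem{adt} A. S. Avestimehr, S. N. Diggavi, and D. N. C. Tse, ``Wireless network information flow: A deterministic approach,'' {\it IEEE Trans. Inf. Theory}, vol. 57, 2011.
\bibitem{nd} U. Niesen and S. N. Diggavi, ``The approximate capacity of the Gaussian $N$-relay diamond network,'' arXiv:1008.3813.
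\bibitem{ary} M. Aleksic, P. Razaghi, and W. Yu, ``Capacity of a class of modulo-sum relay channels,'' {\it IEEE Trans. Inf. Theory}, vol. 55, 2009.
\bibitem{wbo} X. Wu, L. P. Barnes, and A. \"Ozg\"ur, ``\,`The capacity of the relay channel': Solution to Cover's problem in the Gaussian case,'' {\it IEEE Trans. Inf. Theory}, vol. 65, 2019.
\bibitem{lo} J. Liu and A. \"Ozg\"ur, ``Capacity upper bounds for the relay channel via reverse hypercontractivity,'' arXiv:1811.11303.
\bibitem{egn} A. El Gamal, A. Gohari, and C. Nair, ``A strengthened cutset upper bound on the capacity of the relay channel and applications,'' arXiv:2101.11139.
\bibitem{gll} D. G\"und\"uz, Y. Liu, and Y. Liu, ``An improved upper bound on the capacity of the primitive diamond relay channel,'' arXiv:2610.12034.
\bibitem{wyd} R. Wydaeghe, ``The uncomputability of Gaussian network capacity,'' arXiv:2612.51166.
\bibitem{lals} F. Leditzky, M. A. Alhejji, J. Levin, and G. Smith, ``Playing games with multiple access channels,'' arXiv:1909.02479.
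\bibitem{bf} S. Barman and O. Fawzi, ``Algorithmic aspects of optimal channel coding,'' {\it IEEE Trans. Inf. Theory}, vol. 64, 2018.
\bibitem{ff} O. Fawzi and P. Ferm\'e, ``Broadcast channel coding: Algorithmic aspects and non-signaling assistance,'' arXiv:2310.05515.
\bibitem{ipz} R. Impagliazzo, R. Paturi, and F. Zane, ``Which problems have strongly exponential complexity?'' {\it J. Comput. Syst. Sci.}, vol. 63, 2001.
\bibitem{mr} D. Moshkovitz and R. Raz, ``Two-query PCP with subconstant error,'' {\it J. ACM}, vol. 57, no. 5, art. 29, 2010.
\bibitem{aghp} N. Alon, O. Goldreich, J. H{\aa}stad, and R. Peralta, ``Simple constructions of almost $k$-wise independent random variables,'' {\it Random Struct. Algorithms}, vol. 3, 1992.
\bibitem{zy} Z. Zhang and R. W. Yeung, ``On characterization of entropy function via information inequalities,'' {\it IEEE Trans. Inf. Theory}, vol. 44, 1998.
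\bibitem{rt} P. Raghavendra and N. Tan, ``Approximating CSPs with global cardinality constraints using SDP hierarchies,'' in {\it Proc. SODA}, 2012.
\bibitem{fei} U. Feige, ``A threshold of $\ln n$ for approximating set cover,'' {\it J. ACM}, vol. 45, 1998.
\bibitem{zuc} D. Zuckerman, ``On unapproximable versions of NP-complete problems,'' {\it SIAM J. Comput.}, vol. 25, 1996.
\bibitem{gsv} D. Guo, S. Shamai, and S. Verd\'u, ``Mutual information and minimum mean-square error in Gaussian channels,'' {\it IEEE Trans. Inf. Theory}, vol. 51, 2005.
\bibitem{fm} N. Fawaz and M. M\'edard, ``On the non-coherent wideband multipath fading relay channel,'' arXiv:1002.3047.
\end{thebibliography}

\end{document}
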